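# Heterogeneous Endogenous Effects in Dense Random Networks: Inference at Every Sparsity Exponent Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies inference on individual-specific peer effects from one cross-section of one network. Peng (2019) obtains asymptotic normality when $o(\sqrt n/\log n)$ of the $n$ individuals are leaders. I allow $n^\alpha$ leaders for any fixed $\alpha<1$, provided the network is dense and has independent links whose probabilities are bilinear in observed covariates. The set of leaders is non-random, but their influence may depend arbitrarily on their own links. My estimator of individual $j$'s influence is asymptotically normal, with standard error of order $1/(\sqrt n|d_j|)$, where $d_j$ is her outcome. It needs neither instruments nor a stability condition. For Erdős–Rényi networks with Gaussian errors, an intercept, a covariate without ties and unrestricted covariate coefficients, I find the minimax asymptotic variance. When $1/(1-\alpha)$ is not an integer, it is $\lfloor 1/(1-\alpha)\rfloor$ times the variance attainable with all other effects known. In the same setting, the exponent $1/2$ cannot be improved conditionally on the network.

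**key words:** key players, endogenous effects, random networks, LASSO, self-avoiding walks, minimax variance

## 1 Introduction

How many leaders can a network contain before the influence of any one of them becomes hard to measure? Peng (2019) poses a spatial autoregression (SAR) in which individual $j$ affects her neighbors at her own rate $\eta_{0,j}$. The main theorem there states that a de-biased two-stage LASSO is asymptotically normal when there are $o(\sqrt n/\log n)$ leaders. The method builds instruments from covariates and assumes that the system stays away from a unit root.

I show that dense random networks allow $n^\alpha$ leaders for every $\alpha<1$. The networks covered include Erdős–Rényi graphs with fixed link probability and block models with observed groups. I treat the products $\theta_{0,j}=\eta_{0,j}d_j$ as the coefficients in a regression of outcomes on the adjacency matrix, which removes the first stage.

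The difficulty is that these coefficients are equilibrium objects. They depend on the design and on the errors through an inverse matrix whose norm is not bounded. I make no attempt to control that dependence. Instead I use the links between two followers, which play no part in the equilibrium. A correction built from walks of length up to $2K-1$ routes most of the LASSO bias through these links, where it averages out. This gives normality whenever $\alpha<K/(K+1)$ (Theorem 1).

In an Erdős–Rényi network with homoskedastic errors, the correction multiplies the variance by exactly $K$. This price is unavoidable if influence may depend on the leaders' own links. With Gaussian errors, an intercept, a covariate without ties and unrestricted covariate coefficients, no estimator does better once $\alpha>(K-1)/K$ (Theorem 2). The minimax variance factor is therefore a step function:

| Sparsity exponent $\alpha$ | $(0,\frac12)$ | $(\frac12,\frac23)$ | $(\frac23,\frac34)$ | $(\frac{K-1}K,\frac K{K+1})$ |
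|---|---|---|---|---|
| Variance factor | $1$ | $2$ | $3$ | $K$ |

These results average over the network, whereas Peng holds it fixed. Some such change is necessary. In the setting of Theorem 2, uniform root-$n$ estimation conditional on the network is impossible for $\alpha>1/2$ (Theorem 3).

### 1.1 Literature Review

**SARs:**
The closest work is Peng (2019), whose model I use. Ma et al. (2025) select leaders in a sparse influence model by forward addition. Wu et al. (2022) describe node-specific influence through covariates. Li and Lunde (2026) also average over the network in a heterogeneous SAR, but their target is the mean outcome. Powers of the adjacency matrix are familiar as instruments (Kelejian and Prucha, 1998; Bramoullé et al., 2009). Here they remove regularization bias.

**LASSO:**
De-biasing under square-root sparsity is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Cai and Guo (2017) prove lower bounds for confidence intervals. Javanmard and Montanari (2018) and Bellec and Zhang (2022) reach nearly linear sparsity with no loss of efficiency. They require independent Gaussian rows and coefficients that do not depend on the design. Neither condition holds here, and Theorem 2 shows that their conclusion fails in the class I study.

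Higher-order corrections go back to Robins et al. (2008), and Chetverikov et al. (2026) give a second-order correction for the LASSO. I know of no earlier normality result beyond square-root sparsity for Peng's model without a minimum signal condition. I also know of no earlier derivation of the variance above.

**Networks:**
The proofs borrow several tools. These are the relation between Chebyshev polynomials and non-backtracking walks (Feldheim and Sodin, 2010), self-avoiding walks (Massoulié, 2014), and color coding (Alon et al., 1995). Lemma 3 iterates the primal-dual witness of Wainwright (2009). The lower bound uses moment matching, as in Lepski et al. (1999).

Section 2 gives the model, Section 3 the assumptions, and Section 4 the estimator and results. Section 5 concludes. The theorems are proved in the appendix.

## 2 Models

Let $M$ be the symmetric adjacency matrix, with zero diagonal. Let $D=(d_1,\dots,d_n)'$ collect the outcomes, and let $X$ be the $n\times k$ covariate matrix with rows $x_i'$. Writing $M\circ v=M\operatorname{diag}(v)$, the model is

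$$D=(M\circ D)\eta_0+X\beta_0+\epsilon. \tag{1}$$

The researcher observes $(M,X,D)$. The vector $\eta_0$ vanishes outside an unknown set $S$ of leaders. Everyone else is a follower.

I write $M_l$ for column $l$ and $M_T$ for the columns in a set $T$. Further, $I_T$ is the coordinate projection onto $T$, $\mathbf e_j$ is a coordinate vector, and $\operatorname{dg}(N)$ is the diagonal part of a matrix $N$. The norm $\|\cdot\|$ is the Euclidean or operator norm. Let $\Pi=X(X'X)^{-1}X'$ and $W=I-\Pi$.

## 3 Assumptions

Fix $\alpha\in(0,1)$, $c_0>0$ and $k$.

**Assumption 1 (Sparsity).** *The set $S$ is non-random and $|S|\le s:=n^\alpha$. The vector $\eta_0$ is supported on $S$ and may be any function of $M_S$.*

A constant $\eta_0$ is a special case. The assumption also lets a leader's influence depend on her popularity, or on how many neighbors she shares with other leaders. Non-zero effects may be arbitrarily small or large.

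**Assumption 2 (SAR restrictions).**
- *The matrix $I-M\circ\eta_0$ is invertible.*
- *The $\epsilon_i$ are independent of each other and of $M$. They have mean zero, variances $\sigma_i^2\ge c_0$ and sub-Gaussian norms at most $1/c_0$.*
- *The matrix $X$ is non-random, its entries are bounded by $1/c_0$, and the eigenvalues of $X'X/n$ are at least $c_0$.*

The first item only asks for a unique equilibrium. It suffices that it hold with probability tending to one, since $\eta_0$ can be reset to zero on the exceptional event, which is determined by $M_S$. The vector $\beta_0$ is unrestricted. It may be zero, in which case covariate instruments are irrelevant.

**Assumption 3 (Random links).** *The links $M_{il}$, $i<l$, are independent Bernoulli variables with means $p_{il}=x_i'Bx_l$, for an unknown symmetric matrix $B$. For all $i,l$, $c_0\le x_i'Bx_l\le1-c_0$.*

When $X$ contains an intercept and $p_{il}=p$ for a fixed $p$, I call this the Erdős–Rényi case.

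**Proposition 1 (Reduced form).** *Under Assumptions 1 and 2, $\theta_0=\operatorname{diag}(\eta_0)D$ is supported on $S$, is a function of $(M_S,\epsilon_S)$, and satisfies $D=M\theta_0+X\beta_0+\epsilon$.*

Indeed, $I-M\circ\eta_0$ is block triangular, so $D_S=(I-M_{SS}\operatorname{diag}(\eta_{0,S}))^{-1}(X\beta_0+\epsilon)_S$. This elementary fact is close to Peng's Proposition 1, and I claim no novelty for it.

## 4 Estimators and Asymptotics

Start with one LASSO and its residual:

$$(\hat\theta,\hat\beta)\in\arg\min_{\theta,\beta}\ \tfrac12\|D-M\theta-X\beta\|^2+\lambda\|\theta\|_1,\qquad r=D-M\hat\theta-X\hat\beta. \tag{2}$$

Except in Theorem 3, $\lambda=\sqrt n\log n$.

### 4.1 De-biased Estimator of Order $K$

Center and scale the network:

$$\hat A=M-\Pi M\Pi,\qquad \hat\nu_l=\|\hat A_l\|,\qquad \hat Z=\hat A\operatorname{diag}(\hat\nu)^{-1}.$$

Given starting vectors $(u_0,u_1)$, compute for $t\ge1$

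$$u_{2t}=\hat Z'u_{2t-1}-u_{2t-2},\qquad u_{2t+1}=\hat Zu_{2t}-\operatorname{dg}(\hat Z\hat Z')u_{2t-1}, \tag{3}$$

and let $w=\sum_{t=1}^K(-1)^{t-1}u_{2t-1}$. The alternating sum telescopes:

$$\hat Z'w=u_0+(-1)^{K-1}u_{2K}. \tag{4}$$

- **Endogenous effects.** Start from $(\mathbf e_j,\hat Z\mathbf e_j)$ and call the result $w_j$. Set
$$\tilde\theta_j=\hat\theta_j+w_j'r/\hat\nu_j,\qquad \hat\eta_j=\tilde\theta_j/d_j.$$
- **Covariate effects.** For $a\ne0$, write $X(X'X)^{-1}a=\tau_av_a$ with $\tau_a>0$ and $\|v_a\|=1$. Start from $(0,v_a)$ and call the result $w_a$. Set
$$\hat b_a=a'\hat\beta+\tau_aw_a'r.$$

Standard errors are based on $\operatorname{se}(w)=(\sum_iw(i)^2r_i^2)^{1/2}$, where $w(i)$ is the $i$th entry of $w$.

**Theorem 1.** *Fix an integer $K$ with $\alpha<K/(K+1)$. The following hold along every sequence of models satisfying Assumptions 1–3.*

*(i) There is $c>0$ such that, with probability tending to one, for all $j$ simultaneously,*

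$$\hat\nu_j(\tilde\theta_j-d_j\eta_{0,j})=w_j'\epsilon+\Delta_j,\qquad|\Delta_j|\le n^{-c},$$

*and both $\|w_j\|$ and $\hat\nu_j/\sqrt n$ lie in $[c,1/c]$.*

*(ii) Let $\iota\neq0$ be non-random, with support $J$ of bounded size. If $\mathbb P(d_j\ne0\text{ for all }j\in J)\to1$, then*

$$\frac{\sum_{j\in J}\iota_j(\hat\eta_j-\eta_{0,j})}{\operatorname{se}\big(\sum_{j\in J}\iota_jw_j/(\hat\nu_jd_j)\big)}\Rightarrow N(0,1).$$

*(iii) If $a\neq0$ is non-random and $Ba=0$, then $(\hat b_a-a'\beta_0)/(\tau_a\operatorname{se}(w_a))\Rightarrow N(0,1)$. The denominator is of order $n^{-1/2}$.*

*(iv) In the Erdős–Rényi case with $\sigma_i^2=\sigma^2$ fixed,*

$$\sqrt{np(1-p)}\,(\tilde\theta_j-d_j\eta_{0,j})\Rightarrow N(0,K\sigma^2).$$

Because the sequence of models is arbitrary, the resulting confidence intervals are uniformly valid. Choosing $K$ requires an upper bound on $\alpha$. The condition on $d_j$ holds automatically if the errors have no atoms. The condition $Ba=0$ covers covariates that do not enter link formation, including all slopes in the Erdős–Rényi case.

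Part (i) also gives selection, since $\max_j|w_j'\epsilon|=O_p(\sqrt{\log n})$. With probability tending to one, the set $\{j:\hat\nu_j|\tilde\theta_j|>\log n\}$ contains no follower and contains every leader with $\hat\nu_j|d_j\eta_{0,j}|>2\log n$. No irrepresentable condition is used.

### 4.2 Optimality

For the lower bounds, consider the following **Gaussian setting**. The network is Erdős–Rényi and $\epsilon\sim N(0,\sigma^2I)$, with $p$ and $\sigma$ fixed and known. The matrix $X$ satisfies Assumption 2. It contains an intercept and a covariate whose value for individual $j$ is shared by no one else. Let $\mathcal P_n(\alpha)$ consist of all $(S,\eta_0(\cdot),\beta_0)$ allowed by Assumptions 1 and 2.

**Theorem 2.** *In the Gaussian setting, let $K\ge1$ be an integer with $\alpha>(K-1)/K$. For every sequence of estimators $\check\eta_j$ and every $\delta>0$,*

$$\liminf_{n\to\infty}\ \sup_{\mathcal P_n(\alpha)}\mathbb P\Big(\sqrt{np(1-p)}\,|d_j|\,|\check\eta_j-\eta_{0,j}|>\delta\Big)\ \ge\ \mathbb P\big(|N(0,K\sigma^2)|>\delta\big).$$

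*If $1/(1-\alpha)$ is not an integer and $K=\lfloor1/(1-\alpha)\rfloor$, the estimator of order $K$ attains this bound for every $\delta$.*

If all other effects were known, least squares would give the limit $N(0,\sigma^2)$. Thus $K$ measures the cost of not knowing them. Letting $K$ grow shows that no estimator keeps the rate of Theorem 1 over this class with $n^{1-o(1)}$ leaders.

The least favorable models have $\|\eta_0\|_1\le1/2$ and $d_j$ of order one. They use a large covariate coefficient, and their effects depend on the leaders' links. I do not claim that the factor $K$ is optimal when $\beta_0$ is bounded or $\eta_0$ is constant.

### 4.3 Fixed Networks

The compatibility condition asks that, for a constant $\phi_0>0$,

$$\|f_S\|_1^2\le\frac{|S|\,\|WMf\|^2}{n\phi_0^2}\quad\text{whenever }\|f_{S^c}\|_1\le3\|f_S\|_1. \tag{5}$$

**Theorem 3.** *(i) Let $M$ be non-random. Suppose Assumption 2 holds with $\sigma_i^2=\sigma^2$ fixed, (5) holds, and $|S|=o(\sqrt n/\log n)$. Take $\lambda=C\sqrt{n\log n}$ in (2), with $C$ a large enough constant. Let $z$ be a non-random unit vector with $X'z=0$, $\|z\|_\infty\to0$ and $\max_{l\ne j}|z'M_l|=O(\sqrt{\log n})$. Then*

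$$z'M_j(\hat\theta_j-d_j\eta_{0,j})+z'r\Rightarrow N(0,\sigma^2).$$

*(ii) In the Gaussian setting, let $\alpha>1/2$. With probability tending to one, $M$ satisfies (5) for all $|S|\le n^\alpha$. Yet for every sequence of estimators and every $\delta>0$,*

$$\sup_{\|\eta_0\|_0\le n^\alpha,\ \|\eta_0\|_1\le1/2,\ \beta_0\in\mathbb R^k}\mathbb P\big(\sqrt n\,|\check\eta_j-\eta_{0,j}|>\delta\mid M\big)\to1\quad\text{in probability.}$$

Part (i) is the standard de-biasing argument applied to Proposition 1, with $z$ in the role of a normalized nodewise residual. It shows that instruments and stability can be dropped on a fixed network too. Part (ii) shows that Peng's conditions cannot support a larger exponent uniformly in $\beta_0$.

## 5 Conclusions

In the dense random networks of Assumption 3, individual influence admits normal inference with $n^\alpha$ leaders for every $\alpha<1$. The estimator needs one LASSO and a fixed number of matrix-vector products. In the Gaussian setting it attains the minimax variance, except possibly at the exponents $1/2,2/3,\dots$ where that variance jumps. Those exponents remain open, as do sparse networks and the optimal constant for bounded $\beta_0$ or constant $\eta_0$.

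## Appendix: Proofs

### A.1 Preliminaries

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-q})$ for every $q$. Following a convention of random matrix theory, write $U\prec V$, or $U=O_\prec(V)$, if $\|U\|\le n^\varepsilon V$ w.o.p. for every $\varepsilon>0$. All such bounds are uniform in the model and in non-random indices, so they survive maxima over polynomially many indices. Constants $c,C$ do not depend on $n$.

I use the Hoeffding and Bernstein inequalities and two further facts.

- A symmetric matrix with independent, centered, uniformly bounded entries on and above the diagonal has norm at most $C\sqrt n$ w.o.p. (Vershynin, 2018, Corollary 4.4.8).
- A polynomial $F$ of bounded degree in independent Bernoulli variables with means in $[c_0,1-c_0]$ satisfies $\|F\|_{L^q}\le C_q\|F\|_{L^2}$ for each $q>2$ (hypercontractivity; O'Donnell, 2014, Chapter 10).

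Put

$$P=XBX',\quad A=M-P+\operatorname{dg}P,\quad \nu_l^2=\mathbb E\|A_l\|^2\asymp n,\quad Z=A\operatorname{diag}(\nu)^{-1},$$

$$G=WM/\sqrt n=W(A-\operatorname{dg}P)/\sqrt n,\qquad\rho=\sqrt{s/n},\qquad\bar s=\lfloor n^{(1+\alpha)/2}\rfloor.$$

Thus $A=M-\mathbb EM$. Let $Z_t=Z$ for odd $t$ and $Z_t=Z'$ for even $t$, and define $\hat Z_t$ likewise. Let $\kappa_t=\mathbb E\operatorname{dg}(Z_t'Z_t)$.

**Lemma 1.** *(a) W.o.p., $\|Z\|$, $\|\hat Z\|$ and $\|G\|$ are at most $C$. Moreover,*

$$\|\hat A-A\|+\max_l|\hat\nu_l-\nu_l|\prec1,\qquad\|\hat Z-Z\|+\|\operatorname{dg}(\hat Z_t'\hat Z_t)-\kappa_t\|\prec n^{-1/2}.$$

*(b) W.o.p., $\|Gf\|\ge c\|f\|$ for all $f$ with $\|f\|_0\le\bar s$.*

*(c) Let $V_0,V_1,V_2$ be non-random disjoint sets, $N_1=I_{V_1}Z_tI_{V_0}$ and $N_2=I_{V_2}Z_{t+1}I_{V_1}$. For each $N\in\{G,N_1,N_2N_1\}$,*

$$\max_{T\ne\emptyset}|T|^{-1/2}\|I_TNI_T\|\prec n^{-1/2}.$$

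*Proof.* (a) Since $\Pi$ has rank $k$, Hoeffding's inequality gives $\|\Pi A\Pi\|\prec1$ and $\max_l\|\Pi A_l\|\prec1$. It also gives $\|A_l\|^2-\nu_l^2\prec\sqrt n$ and $\operatorname{dg}(Z_t'Z_t)-\kappa_t\prec n^{-1/2}$. The claims follow from $\|A\|\le C\sqrt n$ and

$$\hat A-A=\Pi(\operatorname{dg}P)\Pi-\operatorname{dg}P-\Pi A\Pi.$$

The bound on $\Pi A_l$ also shows that, simultaneously for all $T$,

$$\|(G-A/\sqrt n)I_T\|\prec\sqrt{|T|/n}. \tag{6}$$

(b) Fix $|T|=\bar s$ and a unit vector $f$ supported on $T$. The variables $(Af)_i$, $i\notin T$, are independent and sub-Gaussian, with variances bounded below. Bernstein's inequality for their squares gives $\|Af\|\ge c\sqrt n$ with probability at least $1-e^{-cn}$. The $\bar s$-sparse unit vectors have a net of any fixed mesh with $e^{o(n)}$ points. Use a union bound, $\|A\|\le C\sqrt n$ and (6).

(c) For fixed unit vectors $f,g$ and $N\in\{A/\sqrt n,N_1\}$, Hoeffding's inequality gives $\mathbb P(|f'Ng|>u)\le2e^{-cnu^2}$. For $N=N_2N_1$ the same bound holds conditionally on $N_1$ when $\|N_1\|\le C$, because the two blocks use different links. For each $m$, take a union bound over at most $n^m$ sets of size $m$ and $81^m$ pairs of points in their $1/4$-nets, with $u=n^\varepsilon\sqrt{m/n}$. For $G$, add (6). ∎

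### A.2 Self-avoiding walks

Both versions of (3) can be written as

$$u_{t_0-1}=0,\qquad u_{t_0}=v,\qquad u_{t+1}=\hat Z_{t+1}u_t-\operatorname{dg}(\hat Z_t'\hat Z_t)u_{t-1},$$

with $(t_0,v)=(0,\mathbf e_j)$ or $(1,v_a)$. Assumption 2 gives $\|v_a\|_\infty\le Cn^{-1/2}$. Define $\Psi_{t_0-1}=0$ and

$$\Psi_t(l)=\sum_{\substack{i_{t_0},\dots,i_t\text{ distinct}\\ i_t=l}}v(i_{t_0})\prod_{m=t_0+1}^tZ_m(i_m,i_{m-1}).$$

**Lemma 2.** *Let $t,t'\ge t_0$ be fixed.*

*(a) $\|u_t\|\le C$ w.o.p., and $\|u_t-\Psi_t\|\prec n^{-1/2}$.*

*(b) If $t>t_0$, then $f'u_t\prec n^{-1/2}$ for each non-random unit vector $f$. Hence $\|u_t\|_\infty+\|\Pi u_t\|\prec n^{-1/2}$.*

*(c) In the Erdős–Rényi case, $Zu_t=u_{t+1}+u_{t-1}+O_\prec(n^{-1/2})$ and $u_t'u_{t'}=1\{t=t'\}+O_\prec(n^{-1/2})$.*

*Proof.* (a) The first claim follows from Lemma 1(a). Let

$$\mathcal E=Z_{t+1}\Psi_t-\Psi_{t+1}-\kappa_t\Psi_{t-1},\qquad \ell=t-t_0.$$

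If $\ell=0$, then $\mathcal E=0$. Otherwise $(Z_{t+1}\Psi_t)(l)$ extends each self-avoiding walk of length $\ell$ by a step to $l$. There are three cases.

1. The vertex $l$ is new. These terms sum to $\Psi_{t+1}(l)$.
2. The walk steps back, so $l=i_{t-1}$. The last two factors are $Z_t(i_t,l)^2$. Expand them using $A_{il}^2=p_{il}(1-p_{il})+(1-2p_{il})A_{il}$. The constant parts sum to $(\kappa_t\Psi_{t-1})(l)$, except that the vertices already visited are missing from the sum defining $\kappa_t$. This changes that sum by a non-random $O(1/n)$ for each walk.
3. The step closes a cycle of length at least three. All links in the term are then distinct.

So $\mathcal E(l)$ is a sum of products of distinct entries $A_{im}$, $i<m$, indexed by self-avoiding walks through $l$ of length $\ell$ or $\ell-1$. Each coefficient is at most $C|v(i_{t_0})|n^{-(\ell+1)/2}$ in absolute value. Different products are orthogonal, each product arises from boundedly many walks, and each walk contributes to boundedly many $l$. Therefore

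$$\mathbb E\|\mathcal E\|^2\le C\|v\|^2n^\ell n^{-\ell-1}=C/n.$$

Hypercontractivity in each coordinate and Minkowski's inequality give $\|\mathcal E\|\prec n^{-1/2}$. Now compare the two recurrences by induction, using Lemma 1(a).

(b) The same orthogonality gives $\mathbb E(f'\Psi_t)^2\le C\|f\|^2\|v\|^2n^{\ell-1}n^{-\ell}=C/n$. Apply hypercontractivity and (a).

(c) Here $Z$ is symmetric and $\kappa_t=I$, so Lemma 1(a) gives the first claim. Thus $u_t=U_{t-t_0}(Z)v+O_\prec(n^{-1/2})$, where $U_0=1$, $U_1(x)=x$ and $U_{\ell+1}=xU_\ell-U_{\ell-1}$. These Chebyshev polynomials satisfy

$$U_\ell U_m=U_{|\ell-m|}+U_{|\ell-m|+2}+\dots+U_{\ell+m}.$$

Apply (b) with $f=v$. ∎

### A.3 The LASSO depends on few links

For a non-random set $U$, let $\mathcal F_U=\sigma(\epsilon,M_U)$. Call a random set $T\supseteq S$ a *stopping set* if $\{T=U\}\in\mathcal F_U$ for every $U$. Call $g$ *$T$-measurable* if $g1\{T=U\}$ is $\mathcal F_U$-measurable for every $U$. On $\{T=U\}$ and given $\mathcal F_U$, the links inside $U^c$ remain independent with their original laws. By Proposition 1, $\theta_0$ and $D$ are $T$-measurable.

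In this subsection and the next, $\alpha<K/(K+1)$. Equivalently, $\rho^K\sqrt s$ is a negative power of $n$.

**Lemma 3.** *There are a stopping set $T$ and a $T$-measurable vector $\theta^*$ supported on $T$ such that*

$$|T|\prec s,\qquad\|\theta^*-\theta_0\|\prec\rho,\qquad\hat\theta=\theta^*\ \text{ w.o.p.}$$

*Proof.* Put $\vartheta=\sqrt n\theta$ and $\vartheta_0=\sqrt n\theta_0$. After minimizing over $\beta$, the criterion (2) is

$$\tfrac12\|WD-G\vartheta\|^2+(\log n)\|\vartheta\|_1.$$

W.o.p., $\|G'\epsilon\|_\infty\le\frac14\log n$.

Suppose $T$ is a stopping set and $g=Wg$ is $T$-measurable. Then $G'g=(A-\operatorname{dg}P)g/\sqrt n$. Hoeffding's inequality for the links inside $T^c$ gives

$$\max_{l\notin T}\big|G_l'g-(AI_Tg)_l/\sqrt n\big|\prec\|g\|/\sqrt n. \tag{7}$$

*Construction.* Let $T_0=S$. Given $T_t$, let $\vartheta^t$ be the minimum-norm minimizer of the criterion among vectors supported on $T_t$. Put

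$$g^t=G(\vartheta^t-\vartheta_0),\qquad r^t=W\epsilon-g^t,\qquad T_{t+1}=T_t\cup\{l:|(AI_{T_t}g^t)_l|>\sqrt n\}.$$

By induction, each $T_t$ is a stopping set, and $\vartheta^m$ and $g^m$ are $T_t$-measurable for $m\le t$.

*Size.* Suppose $|T_t|\prec s$, so that $|T_t|\le\bar s$ w.o.p. The optimality conditions give $|G_l'r^t|\le\log n$ on $T_t$. By Lemma 1(b),

$$c\|\vartheta^t-\vartheta_0\|^2\le\|g^t\|^2=(\vartheta^t-\vartheta_0)'G'(\epsilon-r^t)\le2\log n\,\sqrt{|T_t|}\,\|\vartheta^t-\vartheta_0\|.$$

Hence $\|\vartheta^t-\vartheta_0\|+\|g^t\|\prec\sqrt s$, and $|T_{t+1}\setminus T_t|\le\|AI_{T_t}g^t\|^2/n\prec s$. By induction these bounds hold for every fixed $t$.

*Contraction.* Let $f^t=\vartheta^{t+1}-\vartheta^t$ and $\psi^t=AI_{T_{t+1}}Gf^t/\sqrt n$. Since $f^t$ is supported on $T_{t+1}$, Lemma 1(c) gives $\|\psi^t\|\prec\rho\|f^t\|$. Apply (7) to $(T_t,g^t)$ and to $(T_{t+1},Gf^t)$. W.o.p.,

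$$|G_l'r^{t+1}|\le\tfrac12\log n+|\psi_l^t|\qquad\text{for all }l\notin T_{t+1}. \tag{8}$$

Write $G'r^t=z^t+\xi^t$, where $z^t$ is $G'r^t$ clipped to $[-\log n,\log n]$. Then $z^t$ is a subgradient of the penalty at $\vartheta^t$, and $\xi^t$ vanishes on $T_t$. Monotonicity of subgradients gives

$$c\|f^t\|^2\le\|Gf^t\|^2=(f^t)'(z^t-z^{t+1})+(f^t)'\xi^t\le\|f^t\|\,\|\xi^t\|.$$

By (8), $\|\xi^{t+1}\|\le\|\psi^t\|$, so $\|f^{t+1}\|\prec\rho\|f^t\|$. Since $\|f^0\|\prec\sqrt s$, it follows that $\|\psi^{K-1}\|\prec\rho^K\sqrt s$.

Thus (8) gives $|G_l'r^K|<\log n$ outside $T_K$, w.o.p. So $\vartheta^K$ minimizes the unrestricted criterion. All minimizers share one residual, and therefore vanish outside $T_K$. By Lemma 1(b) they coincide. Take $T=T_K$ and $\theta^*=\vartheta^K/\sqrt n$. ∎

The next lemma is the central estimate. It puts no restriction on how $h$ depends on the links that touch $T$.

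**Lemma 4.** *Let $T$ be a stopping set with $|T|\prec s$. Let $h$ be $T$-measurable and supported on $T$. For either choice of $(t_0,v)$,*

$$|h'u_{2K}|\prec(n^{-1/2}+\rho^K)\|h\|.$$

*Proof.* Normalize $h$ so that $\|h\|\le1$. By Lemma 2(a), it suffices to treat $h'\Psi_{2K}$.

Color the vertices independently and uniformly with the $\ell=2K-t_0+1$ colors $t_0,\dots,2K$. Let $V_m$ be the class of color $m$, and let $Y_m=I_{V_m}Z_mI_{V_{m-1}}$. A sequence of $\ell$ vertices receives the colors in order with probability $\ell^{-\ell}$ if its vertices are distinct, and with probability zero otherwise. Hence

$$h'\Psi_{2K}=\ell^\ell\,\mathbb E_{\rm colors}\big[h'Y_{2K}\cdots Y_{t_0+1}v\big].$$

It suffices to prove the bound for each fixed coloring, uniformly. Indeed, the bracket is always at most $n^C$ in absolute value. A $\prec$ bound on it is thus equivalent to bounds on all its moments, and those survive averaging by Minkowski's inequality.

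Fix a coloring. The blocks $Y_m$ use disjoint sets of links. Write $Y_m=Y_m^0+Y_m^1$ with $Y_m^1=I_{T^c}Y_mI_{T^c}$. Then $Y_m^0$ is $T$-measurable and $\|Y_m^0\|\le2\|Z\|$. Telescoping gives

$$h'Y_{2K}\cdots Y_{t_0+1}v=h'Y^0_{2K}\cdots Y^0_{t_0+1}v+\sum_m\big(h'Y^0_{2K}\cdots Y^0_{m+1}\big)\,Y_m^1\,\big(Y_{m-1}\cdots Y_{t_0+1}v\big).$$

For the $m$th summand, work on $\{T=U\}$ and condition on $\mathcal F_U$ and on the other blocks. The two outer vectors are then fixed, and they have bounded norm w.o.p. The entries of $Y_m^1$ are independent, centered and $O(n^{-1/2})$. By Hoeffding's inequality, the summand is $O_\prec(n^{-1/2})$.

For the leading term, put $y_{t_0}=v$ and $y_m=Y_m^0y_{m-1}$. Since $I_{T^c}Y^0_{m-1}I_{T^c}=0$, for $m\ge t_0+2$ we have

$$I_Ty_m=(I_TY_mI_T)\,y_{m-1}+(I_TY_mI_{T^c}Y_{m-1}I_T)\,y_{m-2}.$$

The second matrix equals $I_TY_mY_{m-1}I_T-(I_TY_mI_T)(I_TY_{m-1}I_T)$. By Lemma 1(c),

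$$\|I_Ty_m\|\prec\rho\big(\|I_Ty_{m-1}\|+\|I_Ty_{m-2}\|\big). \tag{9}$$

For both starts, $\|y_1\|_\infty\le Cn^{-1/2}$, so $\|I_Ty_1\|\prec\rho$. If $t_0=0$, then (9) gives $\|I_Ty_2\|\prec\rho$. If $t_0=1$, the same bound follows from $I_Ty_2=I_TY_2v$ and Hoeffding's bound $\|Y_2v\|_\infty\prec n^{-1/2}$. Induction in (9) yields $\|I_Ty_m\|\prec\rho^{\lceil m/2\rceil}$. Hence $|h'y_{2K}|\prec\rho^K$. ∎

### A.4 Proof of Theorem 1

*(i)* Let $\hat h=\operatorname{diag}(\hat\nu)(\hat\theta-\theta_0)$ and $h=\operatorname{diag}(\nu)(\theta^*-\theta_0)$. Lemmas 1 and 3 give $\|h\|\prec\sqrt s$ and $\|\hat h-h\|\prec\rho$. By Lemma 4,

$$u_{2K}'\hat h\prec\rho+\rho^K\sqrt s. \tag{10}$$

Since $WM=W\hat A$, the residual is $r=W(\epsilon-\hat Z\hat h)$. By (4),

$$\hat\nu_j(\tilde\theta_j-\theta_{0,j})=\hat h_j+w_j'r=w_j'\epsilon+(-1)^Ku_{2K}'\hat h-w_j'\Pi(\epsilon-\hat Z\hat h).$$

The last term is $O_\prec(\rho)$, because $\|\Pi w_j\|\prec n^{-1/2}$ and $\|\Pi\epsilon\|\prec1$. Together with (10) and a union bound, this bounds every $\Delta_j$.

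Lemmas 1 and 2 give the bounds on $\hat\nu_j$ and the upper bound on $\|w_j\|$. For the lower bound, let $\omega$ be supported on a non-random set $J$ of bounded size, and put $\bar w=\sum_j\omega_jw_j$. By (4) and Lemma 2(b), $\omega'\hat Z'\bar w=\|\omega\|^2(1+O_\prec(n^{-1/2}))$, simultaneously for all such $\omega$. Hence

$$c\|\omega\|\le\|\bar w\|\le C\|\omega\|\ \text{ w.o.p.},\qquad\|\bar w\|_\infty\prec n^{-1/2}\|\omega\|. \tag{11}$$

*(ii)* Take $\omega_j=\iota_j/(\hat\nu_jd_j)$. By (i), the numerator is $\bar w'\epsilon+o_p(\|\omega\|)$. Let $U=S\cup J$. By Proposition 1, $\bar w$ is a function of $(M,\epsilon_U)$.

Each $w_j$ depends on $M$ alone and has $\|I_Uw_j\|\prec\rho$. Thus $|\bar w'I_U\epsilon|+\|I_U\bar w\|\prec\rho\|\omega\|$. Apply the Berry–Esseen theorem to $\bar w'I_{U^c}\epsilon$, conditionally on $(M,\epsilon_U)$. With (11), this gives

$$\bar w'\epsilon\Big/\Big(\sum_i\bar w(i)^2\sigma_i^2\Big)^{1/2}\Rightarrow N(0,1).$$

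Since $\|r-\epsilon\|\prec\sqrt s$, replacing $r$ by $\epsilon$ changes $\operatorname{se}(\bar w)$ by $O_\prec(\rho\|\omega\|)$. For $j,l\in J$, the sum $\sum_iw_j(i)w_l(i)(\epsilon_i^2-\sigma_i^2)$ has mean zero and variance $O_\prec(1/n)$ given $M$. Therefore $\operatorname{se}(\bar w)^2/\sum_i\bar w(i)^2\sigma_i^2\to1$ in probability.

*(iii)* Write $v=v_a$ and $w=w_a$. As $Ba=0$, we have $v'P=0$, and so $\|v'(M-\hat A)\|\prec1$. Hence

$$a'(\hat\beta-\beta_0)/\tau_a=v'\epsilon-v'M(\hat\theta-\theta_0)=v'(\epsilon-\hat Z\hat h)+O_\prec(\rho).$$

Also $v+Ww=w-\Pi(w-v)$, and $\|\Pi(w-v)\|\prec n^{-1/2}$ by Lemma 2(b). By (4) with $u_0=0$,

$$(\hat b_a-a'\beta_0)/\tau_a=w'\epsilon+(-1)^Ku_{2K}'\hat h+O_\prec(\rho).$$

The middle term vanishes by (10). Lemma 2 gives $v'w=1+o_p(1)$, $\|w\|\le C$ w.o.p., and $\|w\|_\infty\prec n^{-1/2}$. Conclude as in (ii), noting that $\tau_a\asymp\|a\|n^{-1/2}$.

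*(iv)* Lemma 2(c) gives $\|w_j\|^2\to K$, and Lemma 1(a) gives $\hat\nu_j^2/(np(1-p))\to1$, both in probability. Apply (i) and the Berry–Esseen theorem given $M$. ∎

### A.5 Proof of Theorem 2

Attainment follows from Theorem 1(iv). For the lower bound, rescale so that $\sigma=1$. The first tool shows that a sparse random vector can imitate a small dense shift.

**Lemma 5.** *Fix an integer $q\ge1$. There is $c_q\in(0,1)$ with the following property. For $\pi,b\in(0,1)$ and $|x|\le c_q\pi b$, there is a variable $H(x)=b\chi V_x$ with mean $x$, where $\chi\sim{\rm Bernoulli}(\pi)$ and $V_x\in[-1,1]$ are independent.*

*For a vector $m$ with $m_j=0$ and $\|m\|_\infty\le c_q\pi b$, form $H(m)$ independently across the coordinates $l\ne j$, and set coordinate $j$ to zero. If $\|N\|\le C$ and $\epsilon\sim N(0,I)$ is independent, then*

$$\operatorname{TV}\big(NH(m)+\epsilon,\ N(m+H(0))+\epsilon\big)\le C'nb^{q+1},$$

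*where $C'$ depends only on $q$ and $C$.*

*Proof.* Let $V_0$ be uniform on $[-1,1]$. Give $V_x$ the density $\frac12+Q_x$, where $Q_x$ is the polynomial of degree at most $q$ with

$$\int_{-1}^1u^iQ_x(u)\,du=\frac{\mathbb E(x+H(0))^i-\mathbb EH(0)^i}{\pi b^i},\qquad i=0,\dots,q.$$

The right side is zero for $i=0$ and is at most $2^q|x|/(\pi b)$ in absolute value. So $|Q_x|\le\frac12$ on $[-1,1]$ when $c_q$ is small, and the density is valid. By construction, $H(x)$ and $x+H(0)$ share their first $q$ moments.

Both variables are bounded by $2b$. Add an independent $N(0,C^{-2})$ variable to each. Taylor's theorem in $L^1$ for translates of the normal density bounds the total variation distance by a constant times $b^{q+1}$. Sum over coordinates. Finally, represent $\epsilon$ as $N\epsilon^{(1)}+\epsilon^{(2)}$, with independent $\epsilon^{(1)}\sim N(0,C^{-2}I)$ and $\epsilon^{(2)}\sim N(0,I-C^{-2}NN')$. ∎

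For $|x|>c_q\pi b$, put $V_x=V_0$. Generate $V_x$ from a uniform variable through its quantile function. Below, $\nu^2=(n-1)p(1-p)$, $Z=A/\nu$, and the $u_t$ start from $\mathbf e_j$.

*Step 1: the least favorable direction.* Let $\Gamma$ be $Z^2$ with its diagonal and its $j$th row set to zero. The entry $\Gamma_{lm}$ depends only on $M_l$ and $M_m$. Hoeffding's inequality gives

$$\max_{l,m}|\Gamma_{lm}|\prec n^{-1/2},\qquad\Gamma=(I-\mathbf e_j\mathbf e_j')(Z^2-I)+O_\prec(n^{-1/2}).$$

By Lemma 2, up to errors $O_\prec(n^{-1/2})$,

$$\Gamma u_0=u_2,\qquad\Gamma u_2=u_4+u_2,\qquad\Gamma u_{2t}=u_{2t+2}+u_{2t}+u_{2t-2}\quad(t\ge2).$$

Thus $\|\Gamma^t\mathbf e_j\|_\infty\prec n^{-1/2}$ for $t\ge1$. These relations are triangular, so there are constants $\gamma_1,\dots,\gamma_{K-1}$ with

$$y:=\sum_{t=1}^{K-1}\gamma_t\Gamma^t\mathbf e_j=\sum_{t=1}^{K-1}(-1)^t\Big(1-\frac tK\Big)u_{2t}+O_\prec(n^{-1/2}). \tag{12}$$

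Lemma 2(c) gives $Zy=w_j/K-u_1+O_\prec(n^{-1/2})$. With $g=1-1/K$, it follows that, in probability,

$$\|Z\mathbf e_j\|^2\to1,\qquad(Z\mathbf e_j)'Zy\to-g,\qquad\|Zy\|^2\to g. \tag{13}$$

*Step 2: a sparse imitation that uses only the leaders' links.* Put

$$\pi=n^{\alpha-1}/(2K),\qquad b_t=n^{t\varepsilon}(n\pi^{t+1})^{-1/2}.$$

Since $\alpha>(K-1)/K$, we can fix $\varepsilon>0$ so that $b_t\le n^{-\varepsilon}$ for $1\le t\le K-1$ and large $n$. Fix $q>1/\varepsilon$.

Draw $\zeta_1,\zeta_2$ independently from $N(0,R^2)$, with $R$ fixed. Set

$$h^0=\zeta_2\mathbf e_j,\qquad m^t=\Gamma h^{t-1},\qquad h^t=H_t(m^t),\qquad\vartheta=\sum_{t=1}^{K-1}\gamma_th^t.$$

Here $H_t$ is the construction of Lemma 5 with $b=b_t$ and fresh auxiliary variables. If $K=1$, then $\vartheta=y=0$.

Let $S$ consist of $j$ and all coordinates whose variable $\chi$ equals one in some layer. Then $S$ is independent of $M$, and $|S|\le n^\alpha$ with probability tending to one. Given the auxiliary variables, $\vartheta$ depends on $M$ only through $\Gamma_{SS}$. It is therefore a function of $M_S$.

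I claim that $\|m^t\|_\infty\prec n^{-\varepsilon}\pi b_t$, so that Lemma 5 applies to each layer w.o.p. For $t=1$ this is the bound $\|m^1\|_\infty\prec n^{-1/2}$. Suppose it holds up to $t$, and write

$$h^t=\zeta_2\Gamma^t\mathbf e_j+\sum_{\ell=1}^t\Gamma^{t-\ell}(h^\ell-m^\ell). \tag{14}$$

Condition on $M$ and the earlier layers. W.o.p., the coordinates of $h^\ell-m^\ell$ are then independent, centered and bounded by $2b_\ell$, with variances at most $\pi b_\ell^2$. Multiply (14) by $\Gamma$ and consider one coordinate.

- The first term is $O_\prec(n^{-1/2})$.
- A term with $\ell<t$ is $O_\prec(b_\ell)$ by Hoeffding's inequality, and $b_\ell\le\sqrt\pi b_t$.
- The term with $\ell=t$ is $O_\prec(\sqrt\pi b_t+n^{-1/2}b_t)$ by Bernstein's inequality.

Hence $\|m^{t+1}\|_\infty\prec\sqrt\pi b_t=n^{-\varepsilon}\pi b_{t+1}$, which proves the claim.

For $f=\mathbf 1/\sqrt n$ or $f=Z\mathbf e_j$, (14) and Hoeffding's inequality give $f'(\vartheta-\zeta_2y)\prec n^{-\varepsilon}$. By (12) and Lemma 2, $f'y\prec n^{-1/2}$. Since $M_j=\nu Z\mathbf e_j+p(\mathbf 1-\mathbf e_j)$ and $\vartheta_j=0$,

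$$\mathbf 1'\vartheta/\nu\to0,\qquad M_j'\vartheta/\nu\to0\quad\text{in probability.} \tag{15}$$

*Step 3: embedding in the SAR.* The column space of $X$ contains a vector $\bar x$ that vanishes at $j$ and nowhere else. Draw $\mu$ uniformly on $[0,1]$. For a large number $L$, set

$$X\beta_0=\mu\mathbf 1+L\bar x,\qquad\eta_{0,j}=\zeta_1/\nu,\qquad\eta_{0,l}=\vartheta_l/(\nu L\bar x_l)\quad(l\ne j).$$

If $|\zeta_1|\le\log n$ and $n$ and $L$ are large, then $\|\eta_0\|_1\le1/2$ for every $M$, so $I-M\circ\eta_0$ is invertible. Apart from draws of total probability $o(1)$, this defines a prior on $\mathcal P_n(\alpha)$. It suffices to bound the Bayes error for the target $\nu d_j\eta_{0,j}=\zeta_1d_j$.

The vector $Y=D-L\bar x$ has $Y_j=d_j$ and solves

$$Y=\mu\mathbf 1+M\vartheta/\nu+(M\circ\eta_0)Y+\epsilon.$$

For fixed $n$, as $L\to\infty$, $I-M\circ\eta_0$ tends to $I-\zeta_1M_j\mathbf e_j'/\nu$, which has determinant one. The conditional Gaussian laws of $Y$ therefore converge in total variation. Taking $L=L_n$ large enough, we may use the limit at a cost $o(1)$.

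With $\tilde Z=(M-p\mathbf 1\mathbf 1')/\nu=Z-(p/\nu)I$, the limit is

$$Y=\bar\mu\mathbf 1+\tilde Z(\zeta_1d_j\mathbf e_j+\vartheta)+\epsilon,$$

$$d_j=\mu+\epsilon_j+M_j'\vartheta/\nu,\qquad\bar\mu=\mu+p(\mathbf 1'\vartheta+\zeta_1d_j)/\nu.$$

Given all other variables, $(\bar\mu,d_j)$ is an affine function of $(\mu,\epsilon_j)$. By (15), this function tends to the invertible map $(\mu,\epsilon_j)\mapsto(\mu,\mu+\epsilon_j)$. Since $(\mu,\epsilon_j)$ has a density, the conditional laws converge in total variation. At a further cost $o(1)$, we may take $(\bar\mu,d_j)$ to have this fixed limiting law and to be independent of the other variables.

Now reveal $\bar\mu$, and supply an extra $j$th observation with fresh noise. Both changes can only help the researcher. She then observes $M$, $d_j$ and

$$Y^\circ=\tilde Z(\zeta_1d_j\mathbf e_j+\vartheta)+\epsilon^\circ,$$

where $\epsilon^\circ\sim N(0,I)$ is independent of everything else.

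*Step 4: removing the sparsity.* For $t=K-1,K-2,\dots,1$ in turn, replace the rule $h^t=H_t(\Gamma h^{t-1})$ by $h^t=\Gamma h^{t-1}+H_t(0)$.

At stage $t$, condition on $M,d_j,\zeta_1,\zeta_2$, the earlier layers, and the vectors $H_\ell(0)$ with $\ell>t$. The later layers are already linear. So $Y^\circ$ equals a constant plus $Nh^t+\epsilon^\circ$, where

$$N=\tilde Z\sum_{\ell=t}^{K-1}\gamma_\ell\Gamma^{\ell-t}$$

has bounded norm w.o.p. By Step 2 and Lemma 5, the replacement changes the joint law of $(M,d_j,\zeta_1,Y^\circ)$ by at most $C'nb_t^{q+1}+o(1)=o(1)$.

After all replacements, reveal the vectors $H_t(0)$ and subtract their contribution. What remains is

$$(\zeta_1d_j)\,\tilde Z\mathbf e_j+\zeta_2\,\tilde Zy+\epsilon^\circ.$$

*Step 5: the posterior.* Given $(M,d_j)$, this is a Gaussian regression with two coefficients and a Gaussian prior. The posterior of $\zeta_1d_j$ is normal. By (13), its variance is $V_R+o_p(1)$, where

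$$V_R=\Big(1+\frac1{R^2d_j^2}-\frac{g^2}{g+R^{-2}}\Big)^{-1}.$$

Among intervals of length $2\delta$, the centered one has the most posterior mass. So the lower limit of the probability of missing by more than $\delta$ is at least $\mathbb E\,\mathbb P(|N(0,V_R)|>\delta\mid d_j)$. The law of $d_j$ does not depend on $R$, and $V_R\to1/(1-g)=K$ almost surely as $R\to\infty$. Since $\sqrt{np(1-p)}\ge\nu$, the theorem follows. ∎

### A.6 Proof of Theorem 3

*(i)* With probability tending to one, $\|M'W\epsilon\|_\infty\le\lambda/2$. On this event, optimality of (2) shows that $f=\hat\theta-\theta_0$ satisfies

$$\|WMf\|^2+\lambda\|f_{S^c}\|_1\le3\lambda\|f_S\|_1.$$

This step is deterministic, so the randomness of $\theta_0$ is harmless. By (5), $\|f\|_1\le12\lambda|S|/(n\phi_0^2)$. The statistic equals

$$z'\epsilon-\sum_{l\ne j}z'M_lf_l=z'\epsilon+O_p(|S|\log n/\sqrt n).$$

Lyapunov's theorem finishes the proof.

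*(ii)* Let $f$ lie in the cone of (5), so that $\|f\|_1\le4\sqrt s\|f\|$. Outside its $\bar s$ largest entries, $f$ has norm at most $\|f\|_1/\sqrt{\bar s}=o(\|f\|)$. Lemma 1(a) and (b) then give $\|Gf\|\ge c\|f\|$, which implies (5).

Now fix any $K$ and take $y$ from (12). The parameters may depend on all of $M$, so one layer suffices: set $\vartheta=H_1(\zeta_2y)$. As $\alpha>1/2$, we have $b_1\le n^{-\varepsilon}$ for small $\varepsilon$. Also $\|\zeta_2y\|_\infty\prec n^{-1/2}=n^{-\varepsilon}\pi b_1$. So Lemma 5 applies, (15) holds as before, and Steps 3–5 go through with a single replacement.

Under this prior,

$$\mathbb P\big(\sqrt n|\check\eta_j-\eta_{0,j}|>\delta\big)\ge\mathbb P\big(\nu|d_j||\check\eta_j-\eta_{0,j}|>K^{1/4}\delta\big)-\mathbb P\big(|d_j|>K^{1/4}\big).$$

Let $n$, then $R$, then $K$ tend to infinity. The lower bound tends to one. Up to $o(1)$, the left side is at most the expectation of the supremum in the statement. That supremum is at most one, so it converges to one in probability. ∎
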